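\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\numberwithin{equation}{section}

\begin{document}

\title{Unbiased statistics for the guided Metropolis kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guided Metropolis kernel of \citet{KS} needs an unbiased statistic, one which the proposal kernel raises and lowers with equal probability from every state. Their statistics all come from the random-walk property. We ask whether there are any others. For a symmetric random walk on $\R^d$ with a density and finite variance, we prove that a non-constant statistic which is unbiased for infinitely many iterates orders the space as a linear function does. The dimension is arbitrary, and no regularity or growth condition is imposed. One step is not enough: for $d\ge 9$ we construct a real-analytic, non-linear unbiased statistic for the Gaussian random-walk kernel. Its level sets are Gaussian counterparts of the Bombieri--De Giorgi--Giusti minimal graph. For the autoregressive and Chi-squared Haar-mixture kernels, the known statistic is the only one up to equivalence and reversal.
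\end{abstract}

\section{Introduction}

\subsection{Unbiased statistics}

A reversible Markov chain often undoes its own moves. Non-reversible Monte Carlo methods reduce this waste by giving the chain a direction and keeping it for as long as possible. On the real line there are two directions, and they lead to the guided walk of \citet{Gustafson}. On a larger state space one must first say what a direction is.

\citet{KS} do so with a statistic $\Delta$ from the state space to a totally ordered set. Their chain proposes moves which increase $\Delta$ until a rejection occurs, and then moves which decrease it. The usual Metropolis acceptance probability can be kept provided that the reversible proposal kernel $Q$ is \textit{$\Delta$-unbiased}, that is,
\begin{equation}\label{eq:unbiased}
Q(x,\{y:\Delta x\le\Delta y\})=Q(x,\{y:\Delta y\le\Delta x\})\quad\text{for every }x.
\end{equation}
We call a non-constant statistic satisfying (\ref{eq:unbiased}) a \textit{guide} for $Q$.

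They find guides through a sufficient condition, the \textit{random-walk property}: the image of the proposal chain under $\Delta$ is a symmetric random walk on an ordered group. This is a condition on the whole law of $\Delta y$, whereas (\ref{eq:unbiased}) concerns only its median. One may therefore hope that the same proposal has other guides, perhaps curved ones which suit the target better. In this paper we ask whether it does. There are three answers.

\begin{enumerate}
\item The autoregressive and Chi-squared kernels have no guide. Their Haar mixtures have exactly one, up to equivalence and reversal (Propositions \ref{prop:finite} and \ref{prop:unique}).
\item Let $Q$ be any symmetric random-walk kernel on $\R^d$ with a density and finite variance. A guide for infinitely many of the iterates $Q^n$ is linear (Proposition \ref{prop:linear}). The random-walk property passes to all iterates, so this is a converse to the sufficient condition. In the Gaussian case, a guide which remains valid while the step size is tuned over an interval is also linear.
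\item For $d\ge9$, every Gaussian random-walk kernel has a guide which is not equivalent to any statistic with the random-walk property (Proposition \ref{prop:nonlinear}).
\end{enumerate}

The second answer is the main result, and the third shows that it fails for a single step. The idea behind both is that (\ref{eq:unbiased}) is a non-local minimal surface equation for the level sets of $\Delta$. In high dimension this equation has non-flat solutions. When the steps become long, however, all the level sets must be level sets of one polynomial. The leading part of this polynomial is harmonic and has minimal level sets, which forces its degree to be one.

\subsection{Literature review}

Linear guides were used by \citet{Gustafson} and \citet{Ma}. The random-walk property of the autoregressive mixture kernel is due to \citet{Kamatani}. \citet{AL} compared the asymptotic variances of lifted kernels and their reversible counterparts, and \citet{GM} bounded the possible loss when the two directions have unequal masses. We know of no earlier classification of the solutions of (\ref{eq:unbiased}) for these kernels.

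In analysis, \citet{RV} studied continuous functions of two variables which equal their medians on circles. The closest work to Proposition \ref{prop:linear} is on stationary isothermic surfaces \citep{Nitsche,MPS}. It concerns a single surface, a rotation invariant kernel and a continuum of times or radii. A single surface need not be flat. The helicoid and the Simons cone $\{|x'|=|x''|\}\subset\R^4\times\R^4$ bisect every ball centred on them. Our proof uses the fact that every point lies on a level set, and it needs neither rotation invariance nor a continuum of times. Harmonic polynomials appear in a related way in the study of vanishing spherical means \citep{AQ}. For one fixed kernel, flatness results for non-local minimal surfaces in the plane were obtained by \citet{CSV}.

Proposition \ref{prop:nonlinear} follows the barrier strategy by which \citet{BDG} constructed a non-affine minimal graph over $\R^8$. Recently \citet{PW} constructed such a graph for the fractional kernels $|z|^{-9-s}$, $0<s<1$. Those kernels are not integrable, so they are not proposal densities, and the proof uses their homogeneity. \citet{DNVV} proved that the Simons cone is minimising for general radial kernels, including the Gaussian one. Their quartic comparison function is strictly biased off the cone, so it is not a guide. Our construction uses new smooth barriers, together with an expansion whose error vanishes on the cone.

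\subsection{Construction of the paper}

Section \ref{sec:haar} proves a calibration inequality and applies it to the Haar-mixture kernels. Section \ref{sec:iterate} treats iterated random-walk kernels. The problem is reduced to polynomials in Section \ref{subsec:polynomial} and solved in Section \ref{subsec:linear}. Section \ref{sec:nonlinear} constructs the non-linear guide. Section \ref{sec:discussion} discusses the limits of the results.

\subsection{Some order related concepts}

A \textit{statistic} is a map $\Delta$ from a measurable space $E$ to a totally ordered set such that $\{(x,y):\Delta x\le\Delta y\}$ is measurable. Every measurable real function is a statistic, as is every measurable map to $\R^k$ with a lexicographic order. Put $s(x,y)=1$, $0$ or $-1$ according as $\Delta y$ is greater than, equal to or less than $\Delta x$. Then (\ref{eq:unbiased}) reads
\[
\int s(x,y)Q(x,\dif y)=0\quad\text{for every }x.
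\]
An \textit{upper set} is a set of the form $\{y:\Delta x<\Delta y\}$ or $\{y:\Delta x\le\Delta y\}$.

We say that $\Delta$ \textit{follows} a real function $T$ if $Tx<Ty$ implies $\Delta x<\Delta y$. If the level sets of $T$ are null for each $Q(x,\cdot)$, then $\Delta$ and $T$ are \textit{equivalent} in the sense of \citet{KS}: for every $x$, their functions $s(x,\cdot)$ agree $Q(x,\cdot)$-almost surely. Equivalent guides give the same guided kernel. A statistic on $\R^d$ is called \textit{linear} if it follows $x\mapsto v^\top x$ for some $v\neq0$.

Throughout, $Z$ is a standard normal vector, $\phi$ is its density, and $\Phi$ is the one-dimensional normal distribution function. The Laplacian is written $\tr\nabla^2$. The positive constants $c$ and $C$ may change from line to line.

\section{Uniqueness for the Haar-mixture kernel}
\label{sec:haar}

\subsection{Calibration}

Let $Q$ be reversible with respect to a $\sigma$-finite measure $\mu$, so that $J(\dif x,\dif y)=\mu(\dif x)Q(x,\dif y)$ is symmetric. Write $Df(x,y)=f(y)-f(x)$. The function $s$ of a guide is a non-local calibration in the sense of \citet{Cabre} and \citet{Pagliari}, and the next proposition is a form of their argument.

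\begin{proposition}\label{prop:calibration}
Let $Q$ be $\Delta$-unbiased. For $f\in L^1(\mu)$,
\begin{equation}\label{eq:null}
\int s\,Df\,\dif J=0.
\end{equation}
For an upper set $A$ and $0\le\zeta\in L^1(\mu)$,
\begin{equation}\label{eq:cutoff}
\int\zeta(x)\,|D1_A|\,\dif J\le\int|D\zeta|\,\dif J.
\end{equation}
\end{proposition}

\begin{proof}
Since $s$ is antisymmetric, the integral in (\ref{eq:null}) equals $-2\int f(x)s(x,y)\,\dif J=0$. Take $f=\zeta1_A$. Then $Df=\zeta(x)D1_A+1_A(y)D\zeta$, and $s\,D1_A=|D1_A|$ because $A$ is an upper set. This gives (\ref{eq:cutoff}).
\end{proof}

The first consequence explains why an improper reference measure is needed.

\begin{proposition}\label{prop:finite}
Suppose that $\mu$ is a probability measure and that each $Q(x,\cdot)$ has the same null sets as $\mu$. Then $Q$ has no guide.
\end{proposition}

\begin{proof}
Let $Q$ be $\Delta$-unbiased. By (\ref{eq:cutoff}) with $\zeta=1$, every upper set has measure $0$ or $1$. The disjoint sets $\{y:\Delta x<\Delta y\}$ and $\{y:\Delta y<\Delta x\}$ have equal $Q(x,\cdot)$-measure, so both are null. Every non-empty level set therefore has full measure, and $\Delta$ is constant.
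\end{proof}

This applies to the autoregressive, Beta-Gamma and Chi-squared kernels of \citet{KS}.

\subsection{Haar mixtures over a one-dimensional group}

\begin{proposition}[Uniqueness]\label{prop:unique}
Let $T:E\to\R$ map $\mu$ to the Lebesgue measure. Suppose that under $Q(x,\dif y)$ the increment $Ty-Tx$ has a symmetric law $\Gamma$ which does not depend on $x$, with $\int|t|\Gamma(\dif t)<\infty$. Suppose also that $Q(x,\dif y)=p(x,y)\mu(\dif y)$, where
\[
p>0,\qquad\inf\{p(x,y):|Tx-Ty|\le2\}>0.
\]
Then every guide for $Q$ follows $T$ or $-T$.
\end{proposition}

\begin{proof}
Write $\operatorname{Per}(A)=\int|D1_A|\,\dif J$, and let $A$ be an upper set of a guide. Apply (\ref{eq:cutoff}) with $\zeta=\min\{1,(n-|T|)_+\}$ and let $n\to\infty$. We obtain $\operatorname{Per}(A)\le2\int|t|\Gamma(\dif t)$. Put $a_n=\mu(A\cap\{n\le T<n+1\})\in[0,1]$. The lower bound on $p$ gives
\[
\sum_{n\in\mathbb{Z}}\{a_n(1-a_n)+a_n(1-a_{n+1})+a_{n+1}(1-a_n)\}<\infty.
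\]
If $b_n\in\{0,1\}$ is nearest to $a_n$, it follows that $\sum|a_n-b_n|<\infty$, and that $b_n\ne b_{n+1}$ for only finitely many $n$. Hence $1_A-1_B\in L^1(\mu)$, where $B$ is one of $\emptyset$, $E$, $\{T>0\}$ and $\{T<0\}$.

Choose the sign in $s'(x,y)=\pm\sgn(Ty-Tx)$ so that $s'D1_B=|D1_B|$. The identity (\ref{eq:null}) holds for both $s$ and $s'$. Applying it to $1_A-1_B$ gives
\[
\operatorname{Per}(A)=\int s\,D1_B\,\dif J\le\operatorname{Per}(B)=\int s'D1_A\,\dif J\le\operatorname{Per}(A).
\]
Thus $s'D1_A=|D1_A|$ almost everywhere. Since $p>0$, this means that $A=\{\pm T>t\}$ up to a null set, for some $t\in[-\infty,\infty]$. Upper sets are nested, so one sign serves for all of them. We may assume that it is $+$.

For each $x$ we now have, up to null sets,
\[
\{y:\Delta x\le\Delta y\}=\{T>\alpha(x)\},\qquad\{y:\Delta x<\Delta y\}=\{T>\beta(x)\},
\]
where $\alpha(x)\le\beta(x)$ depend only on $\Delta x$. The distribution function of $\Gamma$ is continuous and strictly increasing. So (\ref{eq:unbiased}) says that
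\begin{equation}\label{eq:midpoint}
\alpha(x)-Tx=Tx-\beta(x).
\end{equation}
If $\alpha(x)=-\infty$ and $\beta(x)=\infty$, then any $y$ with $\Delta y\ne\Delta x$ has $\alpha(y)=\beta(y)=\pm\infty$, contrary to (\ref{eq:midpoint}). Hence $\alpha$ and $\beta$ are finite. If $\alpha(x)<\beta(x)$, the level set of $\Delta$ through $x$ has positive measure, and $T$ is constant on it by (\ref{eq:midpoint}). This is impossible. Therefore $\alpha=\beta=T$, and $\Delta$ follows $T$.
\end{proof}

\begin{example}[Autoregressive and Chi-squared mixture kernels]
For the autoregressive mixture kernel on $\R^d\setminus\{x_0\}$, take $Tx=\log\{(x-x_0)^\top M^{-1}(x-x_0)\}$. For the multivariate Chi-squared mixture kernel on $\R_+^d$, take $Tx=\log(x_1+\cdots+x_d)$. \citet{KS} show that $T$ maps the reference measure $\mu_*$ to a multiple of the Lebesgue measure and has the random-walk property. The increment is a difference of the logarithms of two Chi-squared variables, so it is integrable.

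Let $h$ be the density, with respect to $\mu_*\otimes\mu_*$, of two successive states of the stationary unmixed chain. It is positive and continuous. In the Chi-squared case it remains so on the closed orthant minus the origin, because the one-dimensional transition density with $L$ degrees of freedom is $y^{L/2-1}$ times a positive continuous function on $[0,\infty)^2$. The density $p(x,y)\propto\int_0^\infty h(gx,gy)g^{-1}\dif g$ of the mixture is then positive, lower semicontinuous and invariant under the group. The set $\{|Tx-Ty|\le2\}$ is compact modulo the group, so Proposition \ref{prop:unique} applies.
\end{example}

\section{Rigidity for the iterated random-walk kernel}
\label{sec:iterate}

\subsection{Diffusive sequences}

The random-walk kernel with increment law $\Gamma$ is $Q(x,A)=\Gamma(A-x)$. We first collect the properties of long steps that will be used.

\begin{definition}[Diffusive sequence]
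A sequence of symmetric random vectors $S_j$ in $\R^d$ with densities is diffusive if there are numbers $R_j\to\infty$ and probability densities $k_j$ with the following properties, where the constants do not depend on $j$.
\begin{enumerate}
\item[(a)] $\E|S_j|\le CR_j$.
\item[(b)] $k_j\to\phi$ in $L^1$, and the total variation distance between the law of $S_j/R_j$ and $k_j(z)\dif z$ is $o(R_j^{-p})$ for every $p$.
\item[(c)] For measurable $g:\R^d\to[0,1]$, the function $K_jg(x)=\int g(x+z)k_j(z)\dif z$ is smooth. For every multi-index $\alpha$ and every $p>1$, uniformly in $g$,
\[
|\partial^\alpha K_jg|\le C_\alpha,\qquad|\nabla K_jg|\le C_p(K_jg)^{1-1/p}.
\]
\end{enumerate}
\end{definition}

The sequence $S_j=R_jZ$ is diffusive with $k_j=\phi$, by H\"older's inequality. For general sums we split off a smooth component, a device familiar from the central limit theorem in total variation \citep[see][]{BC}.

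\begin{proposition}\label{prop:diffusive}
Let $\Gamma$ be symmetric, with a density and covariance matrix $I_d$. Then $S_n\sim\Gamma^{*n}$, for $n$ large, form a diffusive sequence with $R_n=n^{1/2}$.
\end{proposition}

\begin{proof}
Property (a) is clear. If $\gamma$ is the density of $\Gamma$, the convolution of $\min\{\gamma,1\}$ with itself is continuous and is positive at the origin. Hence $\gamma*\gamma\ge ab$ for some $a\in(0,1)$, where $b$ is the probability density proportional to $\exp\{-1/(\delta^2-|z|^2)\}$ on a small ball $|z|<\delta$. Under $b$, the vector $\nabla\log b$ has mean zero and moments of all orders.

Group the $n$ steps in pairs. We may regard the sum of each pair as drawn from $b$ with probability $a$. Outside an event of probability $O(e^{-cn})$, at least $N=\lceil an/4\rceil$ pairs are drawn in this way. Conditionally on that, $S_n$ has the law of $Y_1+\cdots+Y_N+W$, with independent terms and $Y_i\sim b$. Let $k_n$ be the density of $\xi_n=n^{-1/2}(Y_1+\cdots+Y_N+W)$. The second part of (b) follows.

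Integrate by parts in $Y_i$ and average over $i$ to get
\[
\nabla K_ng(x)=-\E\Big[g(x+\xi_n)\frac{n^{1/2}}{N}\sum_{i=1}^N\nabla\log b(Y_i)\Big].
\]
The weight is bounded in every $L^p$, uniformly in $n$, by the Marcinkiewicz--Zygmund inequality. H\"older's inequality gives the second bound in (c). For the first, divide the $Y_i$ into $|\alpha|$ blocks of comparable size and integrate by parts once in each block. The finitely many $n$ with $N<|\alpha|$ are covered by the smoothness of $b$.

By duality, (c) bounds $\|\nabla k_n\|_{L^1}$. The $k_n$ are also tight, so they are precompact in $L^1$ by the Kolmogorov--Riesz theorem. The central limit theorem identifies the limit as $\phi$.
\end{proof}

\subsection{Reduction to a polynomial}
\label{subsec:polynomial}

We will obtain a polynomial from a single upper set. Any other upper set differs from it by a function of one sign. After a long step this difference is almost constant, even relative to its own small size. So the other upper sets give the same polynomial up to an additive constant.

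\begin{proposition}\label{prop:polynomial}
Let $(S_j)$ be diffusive, and let $\Delta$ be a guide for the random-walk kernel with increment $S_j$ for every $j$. Then $\Delta$ follows a non-constant polynomial whose homogeneous part of highest degree is harmonic.
\end{proposition}

\begin{proof}
We pass to subsequences without changing notation.

\textit{Step 1: a non-zero limit.} Choose an upper set $A$ other than $\emptyset$ and $\R^d$. Put $\chi=2\cdot1_A-1$ and $u_j(x)=\E\chi(x+S_j)$. We have
\begin{equation}\label{eq:compare}
\chi\ge s(x,\cdot)\quad(x\in A),\qquad\chi\le s(x,\cdot)\quad(x\notin A).
\end{equation}
By unbiasedness,
\begin{equation}\label{eq:sign}
\chi u_j\ge0\quad\text{everywhere}.
\end{equation}
We may assume that $\chi(R_j\,\cdot)$ converges weakly-$*$ in $L^\infty$ to some $\chi_\infty$. Let
\[
U_j=K_j[\chi(R_j\,\cdot)],\qquad U(\xi)=\E\chi_\infty(\xi+Z).
\]
The function $U$ is real-analytic. By (b), $U_j\to U$ pointwise. By (c), the convergence is locally uniform together with all derivatives. Also by (b),
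\begin{equation}\label{eq:approx}
\sup_x|u_j(x)-U_j(x/R_j)|=o(R_j^{-p})\quad\text{for every }p.
\end{equation}
In particular $u_j(x)\to U(0)$ for each $x$. Since $\chi$ takes both signs, (\ref{eq:sign}) gives $U(0)=0$.

By (\ref{eq:sign}) again, $1-|u_j(x)|=2\E|1_A(x+S_j)-1_A(x)|$. Let $\zeta$ be a smooth probability density with compact support, and apply (\ref{eq:cutoff}) to $\zeta(\cdot/R_j)$. We obtain
\[
\int\zeta(\xi)\{1-|u_j(R_j\xi)|\}\dif\xi\le2\|\nabla\zeta\|_{L^1}\frac{\E|S_j|}{R_j}.
\]
By (a), the right-hand side is at most $1/2$ for all $j$ if $\zeta$ is sufficiently spread out. Hence $U\not\equiv0$. Let $H$ be the first non-zero homogeneous term in the Taylor series of $U$ at the origin, and let $m\ge1$ be its degree.

\textit{Step 2: the polynomial.} Let $P_j$ be the Taylor polynomial of order $m$ of $x\mapsto U_j(x/R_j)$ at the origin, and let $M_j$ be the largest absolute value of its coefficients. Then $M_j\ge cR_j^{-m}$ for large $j$, while $u_j-P_j=O(R_j^{-m-1})$ locally uniformly. We may therefore assume that $P_j/M_j$ and $u_j/M_j$ converge to a non-zero polynomial $P$ of degree at most $m$, and that $R_j^{-m}/M_j\to\kappa\in[0,\infty)$. The part of $P$ of degree $m$ is $\kappa H$.

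By (\ref{eq:sign}), $\chi=\sgn P$ wherever $P\ne0$. So $\chi_\infty=\sgn P^*$ almost everywhere, where $P^*$ is the highest non-zero homogeneous part of $P$. The derivatives $\partial^\alpha U(0)$ are the Hermite coefficients of $\chi_\infty$. Hence $\chi_\infty$ is orthogonal in $L^2(\phi)$ to all polynomials of degree less than $m$. It is not orthogonal to $P^*$, so $P^*$ has degree $m$ and $\kappa>0$. After dividing $P$ by $\kappa$, we have
\begin{equation}\label{eq:limit}
R_j^mu_j\to P\ \text{ pointwise},\qquad P^*=H,\qquad\chi_\infty=\sgn H.
\end{equation}

\textit{Step 3: harmonicity.} Since $\chi_\infty$ is invariant under dilations, $\E\chi_\infty(\xi+h^{1/2}Z)=U(h^{-1/2}\xi)$. The heat equation at $h=1$ gives $\tr\nabla^2U=-\xi^\top\nabla U$. The right-hand side has no terms of degree less than $m$. Therefore $\tr\nabla^2H=0$.

\textit{Step 4: the other level sets.} Fix any $x$. By (\ref{eq:compare}), the function $g=\chi(x)\{\chi-s(x,\cdot)\}/2$ takes values in $[0,1]$. Put
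\[
v_j(y)=\E s(x,y+S_j),\qquad w_j(y)=R_j^mK_j[g(R_j\,\cdot)](y/R_j).
\]
By (b),
\[
2\chi(x)w_j=R_j^m(u_j-v_j)+o(1).
\]
Unbiasedness at $x$ gives $v_j(x)=0$, so $2\chi(x)w_j(x)\to P(x)$ by (\ref{eq:limit}). By (c),
\[
|\nabla w_j|\le C_pR_j^{m/p-1}w_j^{1-1/p}.
\]
Take $p=m+1$. Then the Lipschitz constant of $w_j^{1/p}$ tends to zero, so $w_j(y)$ has the same limit for every $y$. Consequently
\[
R_j^mv_j(y)\longrightarrow P(y)-P(x).
\]
If $\Delta y\le\Delta x$, then $s(x,\cdot)\le s(y,\cdot)$, and unbiasedness at $y$ gives $v_j(y)\le0$. Hence $P(y)\le P(x)$. This says that $\Delta$ follows $P$.
\end{proof}

\subsection{Linearity}
\label{subsec:linear}

For a smooth function $V$, let
\[
\mathcal{M}[V]=|\nabla V|^2\tr\nabla^2V-(\nabla V)^\top(\nabla^2V)\nabla V.
\]
At a point $x$ with $\nabla V(x)\ne0$, we have
\begin{equation}\label{eq:curvature}
\E\sgn\{V(x+\varepsilon Z)-V(x)\}=\frac{\varepsilon}{\sqrt{2\pi}}\frac{\mathcal{M}[V](x)}{|\nabla V(x)|^3}+o(\varepsilon)\qquad(\varepsilon\downarrow0).
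\end{equation}
Indeed, the level set through $x$ is locally a graph over its tangent plane, with height $-y^\top\nabla^2V(x)y/(2|\nabla V(x)|)+O(|y|^3)$, and (\ref{eq:curvature}) follows by integrating first in the normal direction. This is the standard expansion behind the thresholding scheme for mean curvature flow \citep{Evans}.

\begin{proposition}[Rigidity]\label{prop:linear}
Let $d\ge1$. A statistic $\Delta$ on $\R^d$ is linear in each of the following cases.
\begin{enumerate}
\item[(i)] It is a guide for $Q^n$ for infinitely many $n$, where $Q$ is a random-walk kernel whose increment law is symmetric and has a density and finite variance.
\item[(ii)] It is a guide for $\mathcal{N}_d(x,hM)$ for all $h$ in a set with an accumulation point in $(0,\infty]$, where $M$ is positive definite.
\end{enumerate}
Conversely, a linear statistic is a guide for all these kernels.
\end{proposition}

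\begin{proof}
The converse follows from symmetry. For the direct statement, a linear change of variables makes the covariance matrix in (i), or $M$ in (ii), equal to $I_d$. In case (ii), the function $h\mapsto\E s(x,x+h^{1/2}Z)$ is real-analytic on $(0,\infty)$, so it vanishes identically if its zeros accumulate there. In both cases, then, $\Delta$ is a guide along a diffusive sequence $(S_j)$. Let $P$ be the polynomial of Proposition \ref{prop:polynomial}, with leading part $H$ of degree $m\ge1$.

The level sets of $P$ are null, so for every $\xi$,
\[
\E\sgn\{P(R_j\xi+S_j)-P(R_j\xi)\}=0.
\]
The law of $S_j/R_j$ converges in total variation to that of $Z$. By dominated convergence, $\E\sgn\{H(\xi+Z)-H(\xi)\}=0$. By homogeneity, the same holds with $\varepsilon Z$ in place of $Z$ for every $\varepsilon>0$. Thus $\mathcal{M}[H]=0$ by (\ref{eq:curvature}).

Let $e$ maximise $|H|$ on the unit sphere. Then $\nabla H(e)=mH(e)e$ and $e^\top\nabla^2H(e)e=m(m-1)H(e)$. Since $H$ is harmonic,
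\[
0=\mathcal{M}[H](e)=-m^3(m-1)H(e)^3.
\]
Hence $m=1$.
\end{proof}

\begin{example}[Multivariate Beta-Gamma mixture kernel]
This kernel multiplies the coordinates by independent copies of $b+c/\gamma$, where $b\sim\mathcal{B}e(k\rho,k(1-\rho))$, $c\sim\mathcal{G}(k(1-\rho),1)$ and $\gamma\sim\mathcal{G}(k,1)$ are independent. In logarithmic coordinates it is a random walk with a density and finite variance. It is symmetric because it is reversible with respect to the Lebesgue measure. So every guide for infinitely many of its iterates follows a monomial $x_1^{v_1}\cdots x_d^{v_d}$ with $v\in\R^d\setminus\{0\}$. The choice of \citet{KS} is $v=(1,\ldots,1)$.
\end{example}

\section{Non-linear guide}
\label{sec:nonlinear}

\subsection{Barriers}

In this section we look for a guide of the form $\Delta(x,t)=t-f(x)$ on $\R^8\times\R$. The function $f$ will be trapped between two barriers. For $x=(x',x'')\in\R^4\times\R^4$, we write $\bar x=(x'',x')$ and
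\[
q=|x'|^2-|x''|^2,\quad\rho=|x|^2,\quad\sigma=1+\rho,\quad r=\sigma^{1/2},\quad\Omega=\{x:q>0\}.
\]
Let $\mathcal{C}$ be the class of Borel functions $f$ which depend only on $(|x'|,|x''|)$, satisfy $f(\bar x)=-f(x)$, and are non-negative on $\Omega$. It is convenient to describe the barriers implicitly.

\begin{definition}[Profile]
A smooth function $\psi(\rho,t)$ is a profile if it is odd in $t$, if $\psi_\rho\le0$ for $t\ge0$, and if, as a function of $(x,t)$,
\begin{equation}\label{eq:profile}
|\partial_x^\alpha\partial_t^j\psi|\le C_{\alpha,j}\,r^{-|\alpha|-j}\quad(j\ge1),\qquad\psi_t\ge\frac{c}{r+|t|^{1/3}}.
\end{equation}
\end{definition}

For a profile, put $U=q-\psi$. The equation $U=0$ defines a function $t=f_\psi(x)$ in $\mathcal{C}$, and $\sgn U(x,t)=\sgn\{f_\psi(x)-t\}$. On its graph over $\Omega$ we have $ct/(r+t^{1/3})\le q\le r^2$. This gives first $t\le Cr^3$, and then
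\begin{equation}\label{eq:growth}
0<f_\psi\le Cqr\quad\text{on }\Omega.
\end{equation}

\begin{proposition}\label{prop:barrier}
There are profiles $\psi^-$ and $\psi^+$ such that the corresponding functions $U^\pm$ and $f^\pm$ satisfy, on $\Omega$,
\[
\frac{qr}8\le f^-\le f^+,\qquad\mathcal{M}[U^-](x,f^-(x))\ge\frac{q}{4r^{1/2}},\qquad\mathcal{M}[U^+](x,f^+(x))\le-\frac{q}{4r^{1/2}}.
\]
\end{proposition}

\begin{proof}
We have
\begin{align*}
\nabla_xU&=2\big((1-\psi_\rho)x',\,-(1+\psi_\rho)x''\big),\qquad\nabla_xU_t=-2\psi_{\rho t}x,\\
\nabla_x^2U&=2\operatorname{diag}\big((1-\psi_\rho)I_4,\,-(1+\psi_\rho)I_4\big)-4\psi_{\rho\rho}xx^\top.
\end{align*}
Substituting these and using $q=\psi$, we find that on the graph
\begin{equation}\label{eq:LNW}
\mathcal{M}[U]=-8(L\psi-N\psi)-W\psi,
\end{equation}
where
\begin{align*}
L\psi&=2\rho^2\psi_{\rho\rho}+5\rho\psi_\rho+\psi,\\
N\psi&=2\psi^2\psi_{\rho\rho}-7\rho\psi_\rho^3+13\psi\psi_\rho^2,\\
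W\psi&=|\nabla_xU|^2\psi_{tt}+\psi_t^2(16\psi_\rho+4\rho\psi_{\rho\rho})+8(\psi-\rho\psi_\rho)\psi_t\psi_{\rho t}.
\end{align*}
We need to consider only $t>0$ and $0<\psi\le\rho$. Put $z=\rho/\sigma$.

\textit{Lower barrier.} Take
\[
\psi=\psi^-=4t(\sigma^{-1/2}+\sigma^{-3/4}).
\]
This is a profile, and $f^-\ge qr/8$ on $\Omega$. Here $N\psi\ge0$, $\psi_{tt}=0$, and the last term of $W\psi$ is negative. For $a\in\{1/2,3/4\}$,
\begin{align*}
-(16\partial_\rho+4\rho\partial_\rho^2)\sigma^{-a}&\ge4a(3-a)\sigma^{-a-1}\ge5\sigma^{-a-1},\\
L\sigma^{-a}&=\{2a(a+1)z^2-5az+1\}\sigma^{-a}.
\end{align*}
The first line gives $\mathcal{M}[U]\ge-8L\psi+5\psi_t^2\psi/\sigma$. If $\rho\le2$, then $L\psi\le\psi$ and $5\psi_t^2/\sigma\ge80/9$, so $\mathcal{M}[U]\ge8\psi/9$. If $\rho\ge2$, then $2/3\le z\le1$. The expression in braces is then at most $0$ for $a=1/2$ and at most $-1/8$ for $a=3/4$. So $\mathcal{M}[U]\ge4t\sigma^{-3/4}\ge\psi\sigma^{-1/4}/2$. Both bounds suffice.

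\textit{Upper barrier.} Let $K=1000$ and
\[
B=\sigma^{1/4}+K(\tau^2+\sigma)^{1/12},\qquad\Psi(\rho,\tau)=\tau B^{-2},\qquad\psi^+(\rho,t)=\Psi(\rho,\delta t),
\]
where $\delta\in(0,1]$ will be small. Put $\lambda=\sigma^{1/4}/B$ and $y=\rho/(\tau^2+\sigma)\le z$. Then
\[
\Psi_\tau=B^{-2}\Big\{1-\frac{(1-\lambda)\tau^2}{3(\tau^2+\sigma)}\Big\},\qquad
|\partial_x^\alpha\partial_\tau^jB^{-2}|\le CB^{-2}r^{-|\alpha|}(\tau^2+\sigma)^{-j/2},
\]
and $r\le B^2\le C(r+|\tau|^{1/3})$. Hence $\psi^+$ is a profile. Also $\psi^+\le\psi^-$ for $t\ge0$, so $f^-\le f^+$ on $\Omega$. We record that
\begin{equation}\label{eq:lambda}
\frac{\lambda}{1-\lambda}\le\frac1K\min\{\sigma^{1/6},\sigma^{1/4}\tau^{-1/6}\},\qquad1-\lambda\ge\frac12\sigma^{-1/6}.
\end{equation}

Let a dot denote $\rho\,\partial_\rho$, and put $a=-\dot\Psi/\Psi$. We have $\dot z=z(1-z)$, $\dot y=y(1-y)$ and $\dot\lambda=\lambda(1-\lambda)(z-y/3)/4$. Therefore
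\begin{align*}
a&=\tfrac12\lambda z+\tfrac16(1-\lambda)y\in[0,\tfrac12],\\
2\dot a&=\tfrac14\lambda(1-\lambda)(z-y/3)^2+\lambda z(1-z)+\tfrac13(1-\lambda)y(1-y)\ge0.
\end{align*}
With $w=1-y/3\in[2/3,1]$, we have $1-2a\ge(1-\lambda)w$ and $0\le z-y/3\le w$. By (\ref{eq:lambda}),
\[
\frac{L\Psi}{\Psi}=(1-a)(1-2a)-2\dot a
\ge(1-\lambda)\Big(\frac w2-\frac{w^2}4-\frac1{12}\Big)-\frac\lambda\sigma
\ge(1-\lambda)\Big(\frac5{36}-\frac1K\Big).
\]
Next, with $\omega=\Psi/\rho\le1$,
\[
\frac{N\Psi}{\Psi}=\omega^2(2a+15a^2+7a^3-2\dot a)\le12a\omega^2\le6\lambda\omega^2+2(1-\lambda)y\omega^2.
\]
Here $y\omega^2\le y\omega=\tau B^{-2}/(\tau^2+\sigma)\le K^{-2}$. Moreover $\lambda\omega^2\le2(1-\lambda)/K$. For $\rho\le1$ this is immediate from (\ref{eq:lambda}). For $\rho\ge1$ it follows from (\ref{eq:lambda}) and $\omega^2\le\omega^{1/6}\le(2\tau\sigma^{-3/2})^{1/6}$. Altogether,
\[
L\Psi-N\Psi\ge\Big(\frac5{36}-\frac{13}K-\frac2{K^2}\Big)(1-\lambda)\Psi\ge\frac18(1-\lambda)\Psi.
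\]

It remains to bound $W\psi^+$. We have $|\nabla_xU|^2\le9\rho$, since $|\Psi_\rho|=a\omega\le1/2$. From
\[
\frac{B_\tau}B=\frac{(1-\lambda)\tau}{6(\tau^2+\sigma)},\qquad\frac{|B_{\tau\tau}|}B\le\frac{1-\lambda}{6(\tau^2+\sigma)}
\]
we get $|\Psi_{\tau\tau}|\le C(1-\lambda)\Psi/\sigma$. Further, $\Psi_\tau\le1$, $|\Psi_{\rho\tau}|\le C/\sigma$ and $|\Psi_\rho|+\rho|\Psi_{\rho\rho}|\le C\Psi/\sigma$. Every term of $W\psi^+$ contains two $t$-derivatives, and $1/\sigma\le2(1-\lambda)$. So $|W\psi^+|\le C\delta^2(1-\lambda)\Psi$, with $C$ independent of $\delta$. For small $\delta$, (\ref{eq:LNW}) and (\ref{eq:lambda}) give
\[
\mathcal{M}[U^+]\le-\tfrac12(1-\lambda)\Psi\le-\tfrac14q\sigma^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Uniform expansion for small steps}

The curvature of the barriers tends to zero at infinity and on the cone $q=0$. To use them with a fixed step size, we need a version of (\ref{eq:curvature}) whose error vanishes in both places.

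\begin{proposition}\label{prop:expansion}
Let $\psi$ be a profile. For $0<\varepsilon\le1$, $x\in\Omega$ and $X=(x,f_\psi(x))$, we have $|\nabla U(X)|\le Cr$ and
\[
\Big|\E\sgn U(X+\varepsilon Z)-\frac{\varepsilon}{\sqrt{2\pi}}\frac{\mathcal{M}[U](X)}{|\nabla U(X)|^3}\Big|\le C\varepsilon^2qr^{-4},
\]
where $C$ depends only on $\psi$.
\end{proposition}

\begin{proof}
For any $X\in\R^9$, let
\[
e(X)=\E\sgn\{U(X+\varepsilon Z)-U(X)\}-\frac{\varepsilon}{\sqrt{2\pi}}\frac{\mathcal{M}[U](X)}{|\nabla U(X)|^3}.
\]
By (\ref{eq:growth}), the graph over $\Omega$ lies in $\mathcal{D}=\{q\ge0,\ 0\le t\le C_0r^3\}$ for some $C_0$. We claim that on $\mathcal{D}$,
\begin{equation}\label{eq:error}
|\nabla_xe|\le C\varepsilon^2r^{-3},\qquad|\nabla_x^2e|\le C\varepsilon^2r^{-4},\qquad|\partial_te|\le C\varepsilon^2r^{-5}.
\end{equation}

Fix $X_0=(x_0,t_0)\in\mathcal{D}$, and freeze $r=r(x_0)$. For parameters $(\xi,\tau,\eta)\in\R^8\times\R\times\R$ and $z\in\R^9$, put $X=(x_0+r\xi,t_0+r^3\tau)$ and
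\[
V(z)=\frac1r\int_0^1z^\top\nabla U(X+\lambda r\eta z)\,\dif\lambda,\qquad F(\xi,\tau,\eta)=\E\sgn V(Z).
\]
Thus $r^2\eta V(z)=U(X+r\eta z)-U(X)$, and $\nabla V(z)=r^{-1}\nabla U(X+r\eta z)$.

By (\ref{eq:profile}), $|\nabla V|^{-1}$ and all derivatives of $V$ grow at most polynomially in $z$, locally uniformly in the parameters. Let $\theta$ be one of the parameters, and let $g$ be a smooth function whose derivatives of all orders have such growth. With $w=(\partial_\theta V)\nabla V/|\nabla V|^2$, we have
\begin{equation}\label{eq:parts}
\partial_\theta\E[g\sgn V]=\E\big[\{\partial_\theta g-\operatorname{div}(gw)+gw^\top Z\}\sgn V\big].
\end{equation}
To see this, replace $\sgn V$ by $\tanh(nV)$, integrate by parts, and let $n\to\infty$. Iterating (\ref{eq:parts}) shows that $F$ is smooth.

We now make the bounds uniform in $X_0$, at $\xi=0$, $\tau=0$ and $0\le\eta\le1/r$. The points $Y=X_0+\lambda r\eta z$ lie within distance $|z|$ of $X_0$, so $r(Y)$ and $r$ differ by a factor of at most $1+|z|$. Integrating (\ref{eq:profile}) in $t$ gives $|\partial_x^\alpha\psi(x,t)|\le C|t|\,r(x)^{-1-|\alpha|}$. Hence, for $k\ge1$,
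\[
|\nabla^kU(Y)|\le C_kr^{2-k}(1+|z|)^{C_k},\qquad|\nabla^k\partial_tU(Y)|\le C_kr^{-1-k}(1+|z|)^{C_k}.
\]
In particular $|\nabla U(X_0)|\le Cr$. It also follows that each derivative of $V$ in $(z,\xi,\tau,\eta)$ which is of order at most one in $\tau$ is bounded by $C(1+|z|)^C$, uniformly in $X_0$.

At $X_0$ we have $q\psi_\rho\le0$, so
\[
|\nabla U|^2=4\rho(1+\psi_\rho^2)-8q\psi_\rho+\psi_t^2\ge4\rho+\psi_t^2\ge cr^2.
\]
Since $|\nabla^2U|\le C$ within distance $r/2$ of $X_0$, there is $c_1>0$ such that $|\nabla V|\ge c$ for $|z|\le c_1r$. For $|z|\ge c_1r$, the lower bound on $\psi_t$ gives $|\nabla V|\ge c(1+|z|)^{-2}$. By (\ref{eq:parts}), therefore, $\nabla_\xi\partial_\eta^2F$, $\nabla_\xi^2\partial_\eta^2F$ and $\partial_\tau\partial_\eta^2F$ are uniformly bounded.

At $\eta=0$ we have $F=0$, and $\partial_\eta F$ is given by (\ref{eq:curvature}). So Taylor's formula reads
\[
e(x_0+r\xi,t_0+r^3\tau)=\int_0^{\varepsilon/r}\Big(\frac\varepsilon r-\eta\Big)\partial_\eta^2F(\xi,\tau,\eta)\,\dif\eta.
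\]
Differentiating in $\xi$ and $\tau$ proves (\ref{eq:error}).

Finally we use symmetry. The function $e(x,0)$ depends only on $(|x'|,|x''|)$. It satisfies $e(\bar x,0)=-e(x,0)$, because $U(\bar x,-t)=-U(x,t)$. So it vanishes on the cone, and its gradient vanishes at the origin. By (\ref{eq:error}), $|\nabla_xe(x,0)|\le C\varepsilon^2|x|r^{-4}$ for $q\ge0$. A point $x\in\Omega$ is joined to the cone by a circular arc of radius $|x|$, centred at the origin and of length at most $q/|x|$. Hence $|e(x,0)|\le C\varepsilon^2qr^{-4}$. The last bound in (\ref{eq:error}), together with (\ref{eq:growth}), gives the same estimate for $e(x,f_\psi(x))$.
\end{proof}

\subsection{Construction of the guide}

\begin{proposition}[Non-linear guide]\label{prop:nonlinear}
Let $d\ge9$ and let $M$ be positive definite. The kernel $Q(x,\cdot)=\mathcal{N}_d(x,M)$ has a real-analytic guide $\Delta:\R^d\to\R$ which is not linear. This guide is not equivalent to any statistic with the random-walk property.
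\end{proposition}

\begin{proof}
By a linear change of variables, and by ignoring $d-9$ coordinates, it suffices to construct the guide for $d=9$ and $M=\varepsilon^2I_9$ with one value of $\varepsilon$. Write $Z=(Z',Z_9)$. For $f\in\mathcal{C}$, put
\[
I_f(x,t)=\E\sgn\{f(x+\varepsilon Z')-t-\varepsilon Z_9\}=2\E\Phi\Big(\frac{f(x+\varepsilon Z')-t}\varepsilon\Big)-1.
\]
This is a Gaussian convolution of a bounded function, so it is real-analytic. It decreases from $1$ to $-1$ in $t$, with $\partial_tI_f<0$. Its unique zero $t=\mathcal{T}f(x)$ is therefore real-analytic in $x$, and $\mathcal{T}f$ has the same symmetries as $f$.

For the barriers of Proposition \ref{prop:barrier}, the leading term in Proposition \ref{prop:expansion} has absolute value at least $c\varepsilon qr^{-7/2}$. Fix $\varepsilon$ so small that this exceeds the error $C\varepsilon^2qr^{-4}$ throughout $\Omega$. Then
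\begin{equation}\label{eq:subsuper}
\mathcal{T}f^-\ge f^-,\qquad\mathcal{T}f^+\le f^+\quad\text{on }\Omega.
\end{equation}

Next we show that $\mathcal{T}$ preserves $\mathcal{C}$ and the pointwise order on $\Omega$. As in \citet{FS} and \citet{PW}, we average the kernel over rotations of the two factors. The averaged Gaussian density is
\[
k(x,y)=(2\pi\varepsilon^2)^{-4}e^{-(|x|^2+|y|^2)/(2\varepsilon^2)}\,\ell(|x'||y'|)\,\ell(|x''||y''|),
\]
where $\ell(u)$ is the mean of $\exp(u\theta_1/\varepsilon^2)$ over the unit sphere of $\R^4$. The Taylor coefficients of $\ell$ are non-negative, so $\log\ell(e^v)$ is convex in $v$. Hence $k(x,y)\ge k(x,\bar y)$ for $x,y\in\Omega$. Now
\[
\frac{1+I_f(x,t)}2=\int_\Omega\Big\{k(x,y)\Phi\Big(\frac{f(y)-t}\varepsilon\Big)+k(x,\bar y)\Phi\Big(\frac{-f(y)-t}\varepsilon\Big)\Big\}\dif y.
\]
For $x\in\Omega$ and $t\ge0$, the integrand is non-decreasing in $f(y)\ge0$, because $|f(y)-t|\le f(y)+t$. Comparison with $f=0$ at $t=0$ gives $\mathcal{T}f\ge0$ on $\Omega$. Comparison at $t=\mathcal{T}f(x)$ then shows that $f\le g$ on $\Omega$ implies $\mathcal{T}f\le\mathcal{T}g$ there.

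By (\ref{eq:subsuper}), the sequence $\mathcal{T}^nf^-$ increases on $\Omega$ and stays below $f^+$. Let $f\in\mathcal{C}$ be its limit. By dominated convergence, $I_f(x,f(x))=0$ for every $x$. So $f=\mathcal{T}f$ is real-analytic, and
\[
qr/8\le f\le Cqr\quad\text{on }\Omega.
\]

Put $\Delta(x,t)=t-f(x)$. For every $X=(x,t)$,
\[
\E s(X,X+\varepsilon Z)=-I_f(x,f(x))=0,
\]
so $\Delta$ is a guide. Each level set of a linear statistic lies in a hyperplane. The graph of $f$ does not, since $f$ has cubic growth. Hence $\Delta$ is not linear.

A statistic with the random-walk property for $Q$ has it for every $Q^n$, and so $Q^n$ is unbiased for that statistic. The measures $Q^n(X,\cdot)$ all have the same null sets. If $\Delta$ were equivalent to such a statistic, it would be a guide for every $Q^n$, contrary to Proposition \ref{prop:linear}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

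The random-walk property is not necessary for unbiasedness, but for Gaussian proposals the exceptions cannot be tuned. By Proposition \ref{prop:linear}, a non-linear guide loses its unbiasedness under every sufficiently small change of the step size. For the autoregressive mixture kernel, the guide is already determined by $x_0$ and $M$. A user who wants a differently shaped guide must therefore change the proposal, or accept unequal directional masses and correct for them in the acceptance probability.

Rigidity under iteration does not extend to all ordered groups. Let $G$ be the Heisenberg group, that is, $\R^3$ with the product
\[
(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+(ab'-a'b)/2).
\]
It is unimodular, and the lexicographic order makes it an ordered group. Take $\Delta(a,b,c)=c$. Then $\Delta(xg)-\Delta x$ is linear in $g$, and $g^{-1}=-g$. So $\Delta$ is a guide for every iterate of every symmetric random walk $x\mapsto xg$. However, the half-space $\{g:\Delta x\le\Delta(xg)\}$ depends on $x$, which cannot happen for a $G$-statistic in the sense of \citet{KS}.

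We have not determined the smallest dimension in which a non-linear guide exists. Proposition \ref{prop:linear} does not cover increments of infinite variance, or step sizes which accumulate only at zero. We also do not know whether two Gaussian step sizes already force a guide to be linear in every dimension.

\end{document}
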